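# Limits of Experimental Design Networks: An Approximability Classification of Concave Trace Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an experimental design network, Poisson data streams are routed over capacitated links to learners that fit Bayesian linear models. Liu et al. showed that a Frank-Wolfe algorithm attains $1-1/e$ of the optimal D-optimality utility, and suggested extending the framework to other criteria. We bound how far this result can be improved, for every criterion $\operatorname{tr}f(\text{posterior precision})$ with $f\in C^2$ and $f'>0>f''$. Each such criterion has a constant $\gamma\in[0,1]$ for which Frank-Wolfe attains ratio $1-e^{-\gamma}-\epsilon$, while every ratio above $\gamma$ is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the Frank-Wolfe guarantee can therefore be improved by a factor of at most $e/(e-1)$. Under the same assumption, an approximation scheme exists exactly when $f'$ is a Stieltjes function, as it is for D-optimality. A constant ratio is attainable exactly when $tf'(t)$ is nondecreasing up to a constant factor. For the A- and E-optimality utilities, every constant ratio is NP-hard even with two-dimensional features. Our algorithms are randomized, and polynomial in the input size and the expected number of delivered samples.

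## I. Introduction

Consider a network whose sources emit labeled samples and whose sinks use them to train regression models. Link capacities are limited, so the operator must decide which samples reach which learner. Liu, Li, Su, Yeh, and Ioannidis [1] formalized this as an *experimental design network*, motivated by edge computing and urban sensing. Samples arrive as Poisson streams, and a learner's utility is the expected gain in the log-determinant of its posterior precision. They proved that the total utility is continuous DR-submodular and obtained a $1-1/e$ approximation by a Frank-Wolfe method. They gave no lower bound, and left A- and E-optimality for future work.

We ask whether the ratio can be raised, and to which criteria it extends. Hardness results for classical experimental design do not settle this, because they rely on choices being discrete, whereas rates are continuous. Indeed, replacing the arrival counts by their means gives a concave program for every criterion considered here. Any hardness must come from the randomness of arrivals.

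We study the criteria $\operatorname{tr}f$ with $f\in C^2$ and $f'>0>f''$. They include D-optimality ($f=\ln t$) and A-optimality ($f=-1/t$). Our contributions are the following.

- We associate a constant $\gamma(f)$ with each criterion. The Frank-Wolfe iteration of [1] attains $1-e^{-\gamma}-\epsilon$, and we construct networks with many learners on which any ratio above $\gamma$ is NP-hard. The two bounds are within a factor $e/(e-1)$, and their quotient tends to 1 as $\gamma\to0$.
- We show that the utility is DR-submodular on all instances exactly when it is concave on all instances. In that case, which includes D-optimality, a one-line change to the algorithm attains $1-\epsilon$. For every other criterion the problem is APX-hard, even with one learner, an isotropic prior, and a star topology.
- We give a scalar test for $\gamma>0$. Criteria that fail it, such as A-optimality, are NP-hard to approximate within any constant, even with two experiments in the plane.

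Sections II and III cover related work and background, and Section IV states the problem. Section V presents the results and their proofs. Section VI treats E-optimality and gives a tight example for the algorithm of [1]. Section VII concludes. Supporting lemmas are proved in the appendix.

## II. Related Work

**Experimental Design Networks.** Li et al. [2] extend [1] to multicast and distributed operation, again with ratio $1-1/e$. Both papers treat D-optimality and regard its objective as non-concave. We depart from them by proving lower bounds and by allowing general criteria.

**Spectral Criteria and Poisson Relaxations.** Sagnol [3] and Friedland and Gaubert [4] show that $\operatorname{tr}f$ is submodular when $f'$ is operator antitone. Our concavity proof uses the discrete Hessian method of Dughmi, Roughgarden, and Yan [5], who apply it to Poisson rounding of matroid rank sums. Kireeva and Mourrat [6] show that mutual information under Poisson sampling can be non-concave for non-Gaussian channels. We show that operator antitonicity of $f'$ is the exact boundary for approximation schemes in the network problem.

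**Weak Submodularity.** Our $\gamma$ is a Poisson version of the submodularity ratio of Das and Kempe [7], and the guarantee $1-e^{-\gamma}$ adapts their greedy analysis. Related bounds for greedy A-optimal design appear in [8], [9]. Harshaw et al. [10] prove that $1-e^{-\gamma}$ is optimal in the value-oracle model, over *all* set functions with ratio $\gamma$. That bound does not apply to a given criterion. Ours holds for each criterion separately, with explicit input.

**Hardness of Design and Routing.** Bansal and Xu [11] prove strong inapproximability of discrete A- and E-design under partition constraints, in growing dimension. In fixed dimension, discrete E-design under such constraints has an approximation scheme [12]. Our fixed-dimension lower bound instead exploits the network. It combines a conflict graph [13] with two ideas from routing hardness: instances with unique paths [14], and random permutations that suppress unintended paths [15]. We give a self-contained construction because we also need the integral solution to nearly match the largest fractional throughput.

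## III. Technical Preliminary

### A. Stieltjes Functions

A function $h:(0,\infty)\to(0,\infty)$ is *Stieltjes* if
$$h(t)=h_0+\int_{[0,\infty)}\frac{\nu(ds)}{t+s}\tag{1}$$
for some $h_0\ge0$ and some positive measure $\nu$.

**Lemma 1** (Loewner; see [16], [17]). *For positive $h\in C^1(0,\infty)$, the following are equivalent.*

1. *$h$ is Stieltjes.*
2. *$0\prec A\preceq B$ implies $h(A)\succeq h(B)$, in every dimension.*
3. *For all distinct $b_1,\dots,b_k>0$, the matrix with entries $K_{ij}=-\frac{h(b_i)-h(b_j)}{b_i-b_j}$ and $K_{ii}=-h'(b_i)$ is positive semidefinite.*

### B. Two Gap Problems

A *Label Cover* instance is a biregular bipartite graph $(V,W,E)$ with a map $\pi_{vw}:\Sigma\to\Sigma'$ on each edge. Labelings $\sigma:V\to\Sigma$ and $\sigma':W\to\Sigma'$ satisfy $vw$ if $\pi_{vw}(\sigma(v))=\sigma'(w)$.

**Lemma 2** ([18], [19]). *For every $\eta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied (YES) from those in which at most an $\eta$ fraction can (NO). The degrees and alphabet sizes depend only on $\eta$.*

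**Lemma 3** ([20]). *There is $\epsilon_0>0$ such that, given a cubic graph on $N$ vertices and an integer $c$, it is NP-hard to distinguish a maximum cut of at least $c$ from one of at most $c-\epsilon_0N$.*

## IV. Problem Formulation

### A. Network Model

We use the model of [1]. The network is a directed acyclic graph with link capacities. Each source generates samples at given rates, one rate per feature vector $x$ in a finite set $\mathcal X\subset\mathbb R^d$ and per label type. Each learner $\ell\in\mathcal L$ is a sink and wants one label type.

An allocation gives every link a rate for each feature–type pair. The total rate on a link is at most its capacity, and no node forwards more of a pair than it receives or generates.

Let $\lambda^\ell_x$ be the rate at which $\ell$ receives feature $x$ with its type, and let $\mathcal D$ be the polytope of achievable vectors $\lambda=[\lambda_x^\ell]$. The counts $n_x^\ell$ are independent Poisson variables with means $\lambda_x^\ell$. We set the acquisition time and noise variances to 1, since other values only rescale the rates and each learner's features.

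### B. Networked Learning Problem

A *criterion* is a function $f\in C^2(0,\infty)$ with $f'>0>f''$. A learner with prior precision $A\succ0$ has gain and utility
$$G_A(n)=\operatorname{tr}f\Big(A+\sum_xn_xxx^\top\Big)-\operatorname{tr}f(A),\qquad u_A(\lambda)=\mathbb E\,G_A(n).$$
The problem is to find
$$\mathrm{OPT}=\max_{\lambda\in\mathcal D}U(\lambda),\qquad U(\lambda)=\sum_\ell u_{A_\ell}(\lambda^\ell).$$
For $f=\ln t$ this is the problem of [1]. For $f=-1/t$, the utility is the expected reduction in mean squared error.

Write $G(n)=\sum_\ell G_{A_\ell}(n^\ell)$, and $D_iG(n)=G(n+e_i)-G(n)$ for $i=(\ell,x)$. By monotonicity of eigenvalues, $G$ is nondecreasing and grows at most linearly. Differentiating the Poisson series term by term gives
$$\partial_iU(\lambda)=\mathbb E\,D_iG(n),\qquad \partial_i\partial_jU(\lambda)=\mathbb E\,D_iD_jG(n).\tag{2}$$
The function $U$ is *continuous DR-submodular* if all its second partial derivatives are nonpositive.

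Let $\Lambda=\max_{\lambda\in\mathcal D}\|\lambda\|_1$. As in [1], polynomial time means polynomial in the input size and $\Lambda$, and we disregard rounding errors in algorithms. We assume that $f$ can be evaluated to any precision in polynomial time. An algorithm has *ratio* $a$ if its expected utility is always at least $a\cdot\mathrm{OPT}$. Let $\alpha(f)$ be the supremum of the ratios of randomized polynomial-time algorithms.

Ratio $a$ is *NP-hard* if, for some constant $a'<a$, it is NP-hard to distinguish $\mathrm{OPT}\ge B$ from $\mathrm{OPT}\le a'B$ for a given $B$. In our hard instances, $\Lambda$ is polynomial, $B=\Omega(\Lambda)$, and $G(n)=O(\|n\|_1)$, so utilities can be estimated by sampling. An algorithm with an NP-hard ratio would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## V. Main Results

### A. Algorithm and Lower Bound

Define
$$\gamma(f)=\inf\frac{\sum_x\lambda_xG_A(e_x)}{u_A(\lambda)},\tag{3}$$
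where the infimum is over all $d$, $A\succ0$, $\mathcal X$, and $\lambda$ with $u_A(\lambda)>0$. The numerator is what the samples would be worth if each were received alone. Letting $\lambda\to0$ shows that $\gamma\le1$.

> **Algorithm 1.** Fix $\epsilon\in(0,1/4)$ and set $\delta=1/\lceil(1+\Lambda)/\epsilon\rceil$. Start from $\lambda=0$ and repeat:
>
> 1. In the *shrinking variant* only, set $\lambda\leftarrow(1-\delta)\lambda$.
> 2. Estimate $\nabla U(\lambda)$ by sampling (2), and find $v\in\mathcal D$ maximizing $\langle v,\widehat{\nabla U}\rangle$.
> 3. Set $\lambda\leftarrow\lambda+\delta v$.

The *plain variant* runs $1/\delta$ rounds and is the iteration of [1], with an untruncated gradient estimator. The shrinking variant runs $\lceil\delta^{-1}\ln(1/\epsilon)\rceil$ rounds. Both return convex combinations of points of $\mathcal D$.

**Theorem 1.** *Let $f$ be any criterion.*

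*(a) The plain variant attains ratio $1-e^{-\gamma(f)}-3\epsilon$ in polynomial time.*

*(b) Every ratio $a>\gamma(f)$ is NP-hard. This holds even when all learners have the same prior, and $d$ and $|\mathcal X|$ are constants depending only on $f$ and $a$.*

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
$$1-e^{-\gamma}\;\le\;\alpha\;\le\;\gamma\;\le\;\frac{e}{e-1}\,(1-e^{-\gamma}).$$

### B. Classification of Criteria

The next theorem identifies the criteria for which the full factor $e/(e-1)$ can be gained.

**Theorem 2.** *For a criterion $f$, the following are equivalent: (i) $f'$ is Stieltjes; (ii) $U$ is continuous DR-submodular in every instance; (iii) $U$ is concave in every instance.*

*If they hold, then $\gamma(f)=1$, and the shrinking variant attains ratio $1-4\epsilon$ in time polynomial also in $1/\epsilon$. If they fail, some ratio $a<1$ is NP-hard, even for a single learner with an isotropic prior and a direct link from each source.*

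In particular, the objective of [1] is concave, contrary to the one-dimensional example in a footnote of its Section IV-B. For $d=1$ this can also be seen directly: for $a_x\ge0$,
$$\mathbb E\ln\Big(1+\sum_xn_xa_x\Big)=\int_0^\infty\Big(1-e^{-\sum_x\lambda_x(1-e^{-\tau a_x})}\Big)\frac{e^{-\tau}}{\tau}\,d\tau,$$
and the integrand is concave in $\lambda$.

To decide whether $\gamma>0$, let
$$\kappa(f)=\sup_{0<s\le t}\frac{sf'(s)}{tf'(t)}\in[1,\infty].$$

**Theorem 3.** *Every criterion satisfies $\frac1{4\kappa}\le\gamma\le\frac{21}{\sqrt\kappa}$. If $\kappa=\infty$, every positive constant ratio is NP-hard, even for $d=|\mathcal X|=2$.*

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the criteria therefore fall into three classes.

| Condition | Examples of $f$ | Best ratio |
|---|---|---|
| $f'$ Stieltjes | $\ln t$; $t^p$ with $0<p<1$ | $\alpha=1$ |
| $f'$ not Stieltjes, $\kappa<\infty$ | $\ln(1+t)-\frac1{1+t}$ | $0<\alpha<1$ |
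| $\kappa=\infty$ | $-t^{-p}$ with $p>0$ | $\alpha=0$ |

In the middle example, $tf'(t)=1-(1+t)^{-2}$ is increasing, so $\kappa=1$. With $\beta_i=1/(1+b_i)$, the matrix of Lemma 1 is $K_{ij}=\beta_i\beta_j(1+\beta_i+\beta_j)$, which has negative determinant for $k=2$.

### C. Proof of Theorem 1

We use four lemmas, proved in the appendix.

**Lemma 4.** *Let $G_A$ be defined from a function whose derivative is Stieltjes. Then for every $n$, the matrix $[D_xD_yG_A(n)]_{x,y}$ is negative semidefinite and has nonpositive entries.*

**Lemma 5.** *If $\kappa<\infty$, then $D_xG_A(n)\le4\kappa\,G_A(e_x)$ for all $A$, $x$, and $n$.*

**Lemma 6.** *Let $\kappa<\infty$ and let $\lambda^*$ be optimal. With polynomially many samples, the direction $v$ chosen at any $\lambda\in\mathcal D$ satisfies*
$$\mathbb E\,U(\lambda+\delta v)\ge U(\lambda)+(1-\epsilon)\delta\langle\lambda^*,\nabla U(\lambda)\rangle-2\epsilon\delta\,\mathrm{OPT}.$$

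The last lemma is the core of the lower bound. It gives networks in which traffic can either be concentrated at almost no loss, or must be spread thinly.

**Lemma 7.** *For every $\epsilon\in(0,1)$, there is a polynomial-time reduction from an NP-hard gap problem that outputs a unit-capacity acyclic network, source–sink pairs $(s_j,t_j)$, and an integer $N$. Each pair is joined by a unique path, and the feasible vectors $y$ of flow values satisfy the following.*

1. *Always, $y_j\le1$ and $\sum_jy_j\le N$.*
2. *In the YES case, some $y$ has at least $(1-\epsilon)N$ coordinates equal to 1.*
3. *In the NO case, every $y$ has at most $2\epsilon N$ coordinates larger than $\epsilon$.*

**Part (a).** If $\kappa=\infty$, then $\gamma=0$ by Section V-E and there is nothing to prove. Let $\kappa<\infty$.

Fix counts $n$, and apply (3) to each learner, with its posterior precision as the prior and with rates $\lambda^*$. If $n^*$ is Poisson with mean $\lambda^*$, this gives
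$$\sum_i\lambda_i^*D_iG(n)\ge\gamma\,\mathbb E_{n^*}[G(n+n^*)-G(n)]\ge\gamma\,(\mathrm{OPT}-G(n)).$$
Averaging over $n$ yields $\langle\lambda^*,\nabla U(\lambda)\rangle\ge\gamma(\mathrm{OPT}-U(\lambda))$. By Lemma 6, the expected deficit $r_k=\mathrm{OPT}-\mathbb E\,U(\lambda^k)$ after $k$ rounds satisfies
$$r_{k+1}\le(1-(1-\epsilon)\delta\gamma)\,r_k+2\epsilon\delta\,\mathrm{OPT}.$$
Hence $r_{1/\delta}\le(e^{-(1-\epsilon)\gamma}+2\epsilon)\mathrm{OPT}\le(e^{-\gamma}+3\epsilon)\mathrm{OPT}$.

**Part (b).** By (3) and continuity, there are rational $A$, $\mathcal X$, and $\lambda^\circ>0$ with
$$L_0:=\sum_x\lambda_x^\circ G_A(e_x)<aU_0,\qquad U_0:=u_A(\lambda^\circ).$$
For each $x\in\mathcal X$, take a copy of the network of Lemma 7 with capacities multiplied by $\lambda^\circ_x$. In this copy, $s_j$ generates feature $x$ with label type $j$ at rate $\lambda_x^\circ$. Merge the copies of $t_j$ into one learner, with type $j$ and prior $A$.

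In the YES case, at least $(1-\epsilon)N$ learners can receive $\lambda^\circ$. Hence $\mathrm{OPT}\ge(1-\epsilon)NU_0$.

In the NO case, call learner $j$ *light* if $\lambda^j\le\epsilon\lambda^\circ$. At most $2\epsilon|\mathcal X|N$ learners are not light, and each has utility at most $U_0$. The gradient of $u_A$ is continuous, and $\partial_xu_A(0)=G_A(e_x)$. A light learner therefore has
$$u_A(\lambda^j)\le\sum_x\lambda_x^j\,\big(G_A(e_x)+o(1)\big),$$
where $o(1)\to0$ as $\epsilon\to0$, independently of the network. Since $\sum_j\lambda_x^j\le N\lambda_x^\circ$, we obtain $\mathrm{OPT}\le N(L_0+o(1))$.

For small $\epsilon$, the quotient of the NO and YES bounds is below $a$. ∎

### D. Proof of Theorem 2

**The Stieltjes case.** By (2) and Lemma 4, (i) implies (ii) and (iii). Conversely, (ii) gives $D_xD_yG_A(0)\le0$ for all $A,x,y$. Scaling $y$ to zero gives $y^\top f'(A+xx^\top)y\le y^\top f'(A)y$. Every $B\succeq A$ is reached from $A$ by rank-one additions, so Lemma 1 yields (i). We prove that (iii) implies (i) at the end.

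Assume (i). Concavity gives $\gamma=1$, and (1) gives $\kappa=1$. For $\lambda'=(1-\delta)\lambda$, concavity also gives $U(\lambda')\ge(1-\delta)U(\lambda)$ and
$$\delta\langle\lambda^*,\nabla U(\lambda')\rangle\ge U(\lambda'+\delta\lambda^*)-U(\lambda')\ge(1-\delta)U(\lambda)+\delta\,\mathrm{OPT}-U(\lambda').$$
Substituting into Lemma 6 at $\lambda'$,
$$\mathbb E\,U(\lambda'+\delta v)\ge(1-\delta)U(\lambda)+\delta(1-3\epsilon)\mathrm{OPT}.$$
The final expected utility is thus at least $(1-\epsilon)(1-3\epsilon)\mathrm{OPT}$.

From now on, suppose that (i) fails. We reduce from the cut problem of Lemma 3.

**Step 1: A quadratic with two maximizers.** Take $b_1,\dots,b_k$ for which the matrix $K$ of Lemma 1, with $h=f'$, is not positive semidefinite. Fix a rational $b_0\in(0,\min_ib_i)$ and use the prior $b_0I$. Put $r_i=b_i-b_0$ and $\varphi(r)=f(b_0+r)-f(b_0)$.

The gain $G(x_1,\dots,x_p)$ of a list of samples is $\operatorname{tr}\varphi$ of their Gram matrix. It is therefore additive over mutually orthogonal groups. Let
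$$\Gamma(x,y)=G(x)+G(y)-G(x,y).$$
Write $\Gamma_{ij}(\eta)$ for its value when $\|x\|^2=r_i$, $\|y\|^2=r_j$, and $\langle x,y\rangle=\eta$.

For $i\ne j$, the Gram eigenvalues are $r_i+\eta^2/(r_i-r_j)$ and $r_j-\eta^2/(r_i-r_j)$, up to $O(\eta^4)$. For $i=j$, they are $r_i\pm\eta$. In both cases,
$$\Gamma_{ij}(\eta)=\eta^2K_{ij}+o(\eta^2).$$
Define $Q$ by $Q_{ij}=\Gamma_{ij}(\eta)$ for $i\ne j$ and $Q_{ii}=\Gamma_{ii}(\eta')$. Choose $0<\eta<\eta'<\min_ir_i$ with $\eta'/\eta$ close to 1 and $\eta$ small. Then $Q$ is not positive semidefinite.

Let $-w$ be a supergradient, at the center of $[0,1]^k$, of the concave envelope of $-\frac12z^\top Qz$ on this cube. The center is then a convex combination of maximizers of
$$q(z)=w^\top z-\tfrac12z^\top Qz,\qquad z\in[0,1]^k.$$
The center is not itself a maximizer, since an interior maximum would force $Q\succeq0$. So there are two distinct maximizers, and we may assume that they differ in coordinate 1.

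Let $q^*=\max q$. Let $\bar z\pm\Delta$, with $\Delta>0$, be the largest and smallest first coordinates of maximizers. Set $\omega=\epsilon_0\Delta^2/3$. By compactness, there is $\chi>0$ such that
$$|z_1-\bar z|\ge\Delta+\omega\quad\Longrightarrow\quad q(z)\le q^*-\chi.\tag{4}$$
Choose $0<\zeta<(\eta'-\eta)/3$ so small that $\xi:=\Gamma_{11}(\zeta)\le\chi/3$. Strict concavity gives $\xi>0$. Put $w'=w+3\xi\bar z\,e_1$.

**Step 2: The network.** Let $H$ be a cubic graph with $N$ vertices and edge set $E$. Let $\mu=1/m$ for a large constant integer $m$, chosen last. For each vertex $v$ and $i\in[k]$, create a source $(v,i)$ with a link of capacity $\mu$ to the learner. It generates $m$ *active* and $m$ *idle* features, each at rate $\mu^2$.

The active features are
$$x_{vih}=\sqrt\eta\,e_v+\sqrt{\eta'-\eta-3\zeta_i}\,e_{vi}+\sqrt{\zeta_i}\sum_{u:\,uv\in E}e_{\{u,v\}}+\sqrt{r_i-\eta'}\,e_{vih},\qquad h\in[m].$$
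Here the vectors $e_\bullet$ are distinct coordinate vectors, $\zeta_1=\zeta$, and $\zeta_i=0$ for $i>1$. Thus $\|x_{vih}\|^2=r_i$, and two distinct active features have inner product

- $\eta'$ if they come from the same source;
- $\eta$ if they come from different sources of the same vertex;
- $\zeta$ if they come from $(u,1)$ and $(v,1)$ with $uv\in E$;
- $0$ otherwise.

Each idle feature lies on its own coordinate axis. Its squared length $r_i'$ is determined by $\varphi(r_i')=\varphi(r_i)-\mu w_i'$, which is solvable for small $\mu$.

**Step 3: The utility.** Below, implied constants are independent of $N$ and $\mu$. The next lemma is proved in the appendix.

**Lemma 8.** *Every allocation in this network satisfies*
$$U(\lambda)=\sum_x\lambda_xG(x)-\tfrac12\sum_{x,y}\lambda_x\lambda_y\Gamma(x,y)+O(N\mu^3).$$

By monotonicity, we may assume that all links are saturated. Let $z_{vi}\in[0,1]$ be the active fraction on link $(v,i)$. Every choice of these fractions is feasible.

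Since $\sum_x\lambda_x^2\le kN\mu^3$, bounded changes to the coefficients with $x=y$ are absorbed in the error term. Hence
$$U=\mu N\sum_i\varphi(r'_i)+\mu^2\Big[\sum_v\big(w'^\top z_v-\tfrac12z_v^\top Qz_v\big)-\xi\sum_{uv\in E}z_{u1}z_{v1}\Big]+O(N\mu^3).$$
Put $p_v=z_{v1}-\bar z$. Because $H$ is cubic, the choice of $w'$ gives $U=U_1+\mu^2\Phi(z)+O(N\mu^3)$, where $U_1$ does not depend on the allocation and
$$\Phi(z)=\sum_v(q(z_v)-q^*)-\xi\sum_{uv\in E}p_up_v.$$

**Step 4: The gap.** Let $c^*$ be the size of a maximum cut. Assigning maximizers with $p_v=\pm\Delta$ to its two sides gives $\Phi=\xi\Delta^2(2c^*-|E|)$.

For an upper bound, take any $z$ and clip each $p_v$ to $[-\Delta,\Delta]$ in turn. If $|p_v|<\Delta+\omega$, the edge term changes by at most $3\xi\omega$. Otherwise it changes by at most $3\xi\le\chi$, which the vertex term offsets by (4). The clipped edge term is multilinear, so it is maximized with all $p_v=\pm\Delta$. Therefore
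$$0\le\max_z\Phi(z)-\xi\Delta^2(2c^*-|E|)\le3\xi\omega N=\xi\Delta^2\epsilon_0N.$$

The two cases of Lemma 3 thus have optima that differ by at least $\mu^2\xi\Delta^2\epsilon_0N-O(N\mu^3)$. Since $\mathrm{OPT}=\Theta(N\mu)$, a small constant $\mu$ gives a constant relative gap.

The features use a bounded number of distinct nonzero entries. Rounding these to positive rationals within $\mu^3$ preserves orthogonality and stays within the error term. This proves the hardness claim.

Finally, choose $y$ with $y^\top Qy<0$ and fix a vertex $v$. Consider the direction that gives weight $y_i/m$ to each $x_{vih}$. By (2), the second derivative of $U$ at 0 in this direction is $-y^\top Qy+O(1/m)$, which is positive for large $m$. It remains positive at nearby interior points, so (iii) fails. ∎

### E. Proof of Theorem 3

If $\kappa<\infty$, telescoping Lemma 5 gives $G_A(n)\le4\kappa\sum_xn_xG_A(e_x)$. Taking expectations gives $\gamma\ge1/(4\kappa)$.

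For the upper bound, take $s_0\le t$ with $R:=\frac{s_0f'(s_0)}{tf'(t)}>4$. If no such pair exists, the bound is trivial.

We first find an interval on which $f'$ is nearly constant. Let $s_j=s_0(1+2^{-j})/2$. Since $f'$ is bounded on $[s_0/2,s_0]$, there is a first $j\ge0$ with $f'(s_{j+1})\le2f'(s_j)$. For this $j$ we have $f'(s_j)\ge2^jf'(s_0)$. Put $s=s_{j+1}$ and $\tau=s_j-s=2^{-j-2}s_0$. Then
$$Y:=f(s+\tau)-f(s)\ge\tau f'(s_j)\ge\max\Big\{\frac{\tau f'(s)}2,\ \frac{s_0f'(s_0)}4\Big\}.$$

Let $A=\operatorname{diag}(s,t)$, $\rho=\sqrt R/2-1$, and $x_\pm=(\pm\sqrt{\tau/2},\sqrt{\rho t})$, each with rate 1. If both features arrive, the precision dominates $\operatorname{diag}(s+\tau,t)$. Hence $u_A\ge(1-1/e)^2Y$.

After a single sample, the smaller eigenvalue is at most the Schur complement $s+\frac{\tau}{2(1+\rho)}$. The larger is at most $t+\tau/2+\rho t$. By concavity of $f$, and since $\tau\le t$,
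$$G_A(e_{x_\pm})\le\frac{\tau f'(s)}{2(1+\rho)}+(1+\rho)tf'(t)\le Y\Big(\frac1{1+\rho}+\frac{4(1+\rho)}R\Big)=\frac{4Y}{\sqrt R}.$$
The quotient in (3) is therefore at most $8(1-1/e)^{-2}/\sqrt R<21/\sqrt R$. Now let $R\to\kappa$.

These examples have $d=|\mathcal X|=2$, and the reduction in Theorem 1(b) preserves both parameters. ∎

## VI. Extensions

**E-Optimality.** Here the gain is the reduction in the largest eigenvalue of the covariance. This is not a trace criterion, but the reduction in Theorem 1(b) needs only a nondecreasing gain of at most linear growth. Take $A=I_2$, $\mathcal X=\{e_1,e_2\}$, and $\lambda^\circ=(1,1)$. One sample gains nothing, so $L_0=0<U_0$. Every positive constant ratio is therefore NP-hard.

**A Tight Example for D-Optimality.** For $f=\ln t$, the plain variant really can lose the factor $e/(e-1)$, even with exact gradients.

Take $k$ sources, $k$ learners, and one label type. Source $i$ feeds its own router, which has links to all learners $j\ge i$. All links have capacity $d$. Let $\mathcal X$ consist of $p$ vectors in $\mathbb R^d$, any $d$ of them independent, and let each source generate each at rate $d/p$. Learner $j$ has prior $L^{-w_j}I$, where $w_j=1+\theta j/k$ and $\theta>0$ is small.

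As $L\to\infty$, every marginal gain at learner $j$ is at most $(w_j+o(1))\ln L$. It attains this value when fewer than $d$ samples have arrived and the new feature is not among them. Choose $d$, then $p$, then $L$ large. While learner $j$ has total rate at most $(1-\theta)d$, its partial derivatives then exceed those of all lower-numbered learners, so these receive nothing.

Learner $j$ is reachable from only $j$ sources. Reaching rate $(1-\theta)d$ therefore takes total step length at least $(1-\theta)/j$. Thus learner $j$ is served only if $\sum_{j'>j}(1-\theta)/j'\le1$, and at most $(1-1/e+O(\theta+1/k))k$ learners are served.

Each served learner is worth at most $(1+\theta+o(1))d\ln L$. Sending source $j$ to learner $j$ yields at least $(1-\theta)kd\ln L$. The ratio is therefore at most $1-1/e+O(\theta+1/k)$.

**Source Routing.** Each stream in our NP-hard instances has a unique path to its learner. The NP-hardness results therefore also hold for the source-routing extension of [1].

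## VII. Conclusion

For smooth concave trace criteria, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best approximation ratio for experimental design networks lies between $1-e^{-\gamma}$ and $\gamma$. It equals 1 exactly for the criteria whose utilities are always DR-submodular, and 0 exactly when $\kappa=\infty$. We have not determined its exact value in the intermediate class. It is also open whether the bound $\gamma$ holds for a fixed number of learners.

## Appendix

### A. Proof of Lemma 4

For $P\succ0$, put $\hat x=P^{-1/2}x/\sqrt{1+x^\top P^{-1}x}$, so that $\|\hat x\|<1$. The matrix determinant lemma gives, also for $x=y$,
$$\ln\frac{\det(P+xx^\top+yy^\top)\det P}{\det(P+xx^\top)\det(P+yy^\top)}=\ln\big(1-\langle\hat x,\hat y\rangle^2\big)=-\sum_{j\ge1}\frac{\langle\hat x^{\otimes2j},\hat y^{\otimes2j}\rangle}{j}.$$
This is minus a sum of Gram matrices with nonnegative entries, which proves the claim for $\ln t$.

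In general, let $P=A+\sum_xn_xxx^\top$. Integrating (1) between corresponding eigenvalues of $A$ and $P$ gives
$$G_A(n)=h_0\sum_xn_x\|x\|^2+\int\ln\frac{\det(P+sI)}{\det(A+sI)}\,\nu(ds).$$
The first term has zero second differences, and both properties survive integration. ∎

### B. Proof of Lemma 5

We use the concave majorant construction from interpolation theory [21]. Let
$$\psi(t)=\inf_{s>0}(\kappa s+t)f'(s).$$
Considering $s\le t$ and $s>t$ separately shows that $\psi(t)\ge tf'(t)$. Taking $s=t$ shows that $\psi(t)\le2\kappa tf'(t)$.

The function $\psi$ is nonnegative, nondecreasing, and concave. Hence $\psi(t)=c_0+c_1t+\int\min(t,s)\,\nu(ds)$ for some $c_0,c_1\ge0$ and a positive measure $\nu$. Since $\min(t,s)\le\frac{2ts}{t+s}\le2\min(t,s)$, the Stieltjes function
$$h(t)=\frac{c_0}t+c_1+\int\frac{2s}{t+s}\,\nu(ds)$$
satisfies $f'\le h\le4\kappa f'$.

Let $\tilde G_A$ be the gain defined from a primitive of $h$. Adding a sample lowers no eigenvalue, so $D_xG_A\le D_x\tilde G_A\le4\kappa D_xG_A$. By Lemma 4,
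$$D_xG_A(n)\le D_x\tilde G_A(n)\le D_x\tilde G_A(0)\le4\kappa\,G_A(e_x).$$
∎

### C. Proof of Lemma 6

Raising the rates by $\delta v$ adds an independent Poisson vector to the counts. This vector equals $e_i$ with probability at least $\delta v_ie^{-\delta\Lambda}$, and its other values cannot lower $G$. Since $\delta\Lambda\le\epsilon$,
$$U(\lambda+\delta v)\ge U(\lambda)+(1-\epsilon)\delta\langle v,\nabla U(\lambda)\rangle.\tag{5}$$

Let $\bar\lambda_i=\max_{\lambda\in\mathcal D}\lambda_i$. Then
$$\mathrm{OPT}\ge(1-e^{-\bar\lambda_i})G(e_i)\ge\frac{\bar\lambda_iG(e_i)}{1+\Lambda}.$$
Lemma 5 gives $0\le\bar\lambda_iD_iG(n)\le4\kappa(1+\Lambda)\mathrm{OPT}$.

Average $\lceil(4\kappa(1+\Lambda)|\mathcal X||\mathcal L|/\epsilon)^2\rceil$ independent samples of $D_iG(n)$ for each $i$. Bounding each coordinate's expected error by its standard deviation gives
$$\mathbb E\max_{v\in\mathcal D}\big|\langle v,\widehat{\nabla U}-\nabla U\rangle\big|\le\epsilon\,\mathrm{OPT}.$$
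Thus $\mathbb E\langle v,\nabla U\rangle\ge\langle\lambda^*,\nabla U\rangle-2\epsilon\,\mathrm{OPT}$. Substituting into (5) finishes the proof. ∎

### D. Proof of Lemma 7

Let $c=\lceil1/\epsilon\rceil$, and take a Label Cover instance with $\eta<(\epsilon/c)^c/c^2$. All constants below depend only on $\epsilon$.

**The conflict graph.** Its vertex set is $\Omega=V\times\Sigma$. Distinct vertices $(v,a)$ and $(v',a')$ are adjacent if $v=v'$, or if $\pi_{vw}(a)\ne\pi_{v'w}(a')$ for some common neighbor $w$. In the YES case, a satisfying labeling gives an independent set of size $|V|$.

In the NO case, every $S\subseteq\Omega$ with $|S|\ge\epsilon|V|$ contains a $c$-clique. This is clear if some $v$ has $c$ labels in $S$. Otherwise, $S$ supplies a label $\sigma(v)$ for each $v$ in a set $V'$ with $|V'|\ge(\epsilon/c)|V|$. Extend $\sigma$ arbitrarily to $V$.

Choose $w\in W$ uniformly, and choose $c$ independent uniform neighbors $v_1,\dots,v_c$ of $w$. By biregularity and Jensen's inequality, all lie in $V'$ with probability at least $(\epsilon/c)^c$. Any two of the projections $\pi_{v_iw}(\sigma(v_i))$ agree with probability at most $\eta$. Otherwise, labeling each $w$ by its most frequent projection would satisfy more than an $\eta$ fraction of the edges. So some choice lies in $V'$ and has distinct projections, and it gives a $c$-clique in $S$.

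The conflict graph has bounded degree. Its cliques therefore have size at most a constant $\bar c\ge c$. We can greedily color all cliques with a constant number $C$ of colors so that intersecting cliques get different colors. Order the members of each clique arbitrarily.

**Permutations.** Let $\theta=\epsilon/|\Sigma|$. A *layer* is a pair $l=(b,r)\in[C]\times[R]$, and layers are ordered lexicographically. For suitable constants $R$ and $M$, there are permutations $g_{l,i}$ of $[M]$, one for each layer $l$ and each $i\in[\bar c]$, with two properties.

- **(P1)** For every color $b$ and all $B_1,\dots,B_c\subseteq[M]$ of size at least $\theta M$, there are $r$ and $m$ with $g_{(b,r),i}(m)\in B_i$ for all $i\le c$.
- **(P2)** At most $\epsilon M$ indices are *bad*. An index is bad if it is fixed by some product
$$g_{l_p,i'_p}\,g_{l_p,i_p}^{-1}\cdots g_{l_1,i_1'}\,g_{l_1,i_1}^{-1}$$
with $p\ge1$, $l_1<\dots<l_p$, and $i_h\ne i_h'$ for all $h$.

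To see this, choose the permutations independently and uniformly. For (P1), fix $b$, $r$, and the sets, and expose the images of $m=1,\dots,\lfloor\theta M/2\rfloor$ in turn. Each $m$ succeeds with conditional probability at least $(\theta/2)^c$. Hence (P1) fails with probability at most
$$C\,2^{cM}\big(1-(\theta/2)^c\big)^{R\lfloor\theta M/2\rfloor}.$$
For a large constant $R$, this tends to 0 as $M\to\infty$.

For (P2), there are at most $(1+\bar c^2)^{CR}$ products. Each is a uniform permutation, because its factors are independent, so it has one fixed point in expectation. By Markov's inequality, (P2) also fails with probability tending to 0. Fix one $M$ and one family satisfying both properties. The family has constant size, so the reduction is deterministic.

**The network.** Create a source–sink pair for each $(\omega,m)\in\Omega\times[M]$ with $m$ not bad. For each clique $(\omega_1,\omega_2,\dots)$ of color $b$, each $r\in[R]$, and each $m\in[M]$, create a *shared link* in layer $l=(b,r)$. Its users are those pairs $(\omega_i,g_{l,i}(m))$ that exist. Discard shared links without users.

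Each pair uses at most one shared link per layer. Join its source, its shared links in layer order, and its sink by private links, and call the result its *canonical path*. All capacities are 1, and the network is acyclic. Set $N=|V|M$.

Any other path from the source of $(\omega,m)$ to its sink must switch between canonical paths at shared links, in strictly increasing layers. A switch in layer $l$ from position $i$ to position $i'$ applies $g_{l,i'}g_{l,i}^{-1}$ to the index. The path starts and ends with index $m$, so $m$ would be bad. Hence the canonical path is the only path.

**The three claims.** For each $v$, the set $\{v\}\times\Sigma$ is a clique. Every pair belonging to $v$ crosses one of this clique's $M$ links with $r=1$. This gives claim 1.

In the YES case, take all pairs over the independent set. There are at least $(1-\epsilon)N$ of them, and no two share a link. This gives claim 2.

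In the NO case, fix a feasible $y$. Let $B_\omega=\{m:y_{(\omega,m)}>\epsilon\}$ and $S=\{\omega:|B_\omega|\ge\theta M\}$. If $S$ contained a $c$-clique, (P1) would give a link carrying more than $c\epsilon\ge1$. So $|S|<\epsilon|V|$, and
$$\sum_\omega|B_\omega|\le|S|M+|V||\Sigma|\theta M\le2\epsilon N.$$
This gives claim 3. ∎

### E. Proof of Lemma 8

Let $C=f'(b_0)\max_x\|x\|^2$. The gain of any $p$ samples lies in $[0,Cp]$, so $|\Gamma|\le2C$. For received samples $x_1,x_2,\dots$, define
$$G_2=\sum_jG(x_j)-\sum_{j<j'}\Gamma(x_j,x_{j'}).$$
By the Poisson factorial moments, $\mathbb E\,G_2$ is the main term in the lemma.

Join two received samples when they are not orthogonal. Both $G$ and $G_2$ are additive over the components of this graph, and they agree on components with at most two samples.

Consider a component with $p\ge3$ samples, $e$ edges, and $P$ two-edge paths. Every sample and every edge lies on such a path, so $p\le3P$ and $e\le2P$. On this component,
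$$|G-G_2|\le Cp+2Ce\le7CP.$$

The total rate is at most $kN\mu$, and the features not orthogonal to a given one have total rate at most $(k+3)\mu$. The expected number of two-edge paths is therefore at most $kN\mu\cdot((k+3)\mu)^2/2=O(N\mu^3)$. ∎
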